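# A sharp law of large numbers for nearest neighbor matching

Claude

*Autonomous unpublished manuscript*

## Abstract

Nearest neighbor matching estimates a mean under covariate shift, or an average treatment effect, without using importance weights. When the weights are known, the law of large numbers requires only absolute continuity and integrability. We determine what is required when they are unknown. Let $r^*$ and $Y^*$ be the decreasing quantile functions of the density ratio and of the absolute outcome. If $\int_0^1r^*Y^*<\infty$, matching converges almost surely, even with a single match, for every covariate distribution on $\mathbb R^d$ and without smoothness assumptions. If the integral diverges, no estimator is consistent for all problems with tails of this order. Thus matching is consistent under every tail condition that permits consistent estimation. We also find the exact tail condition for convergence in mean square. As a consequence of the lower bound, positivity alone does not permit consistent estimation of the average treatment effect, even for sub-Gaussian outcomes.

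## 1 Introduction

Labeled data are often collected from one population and used to draw conclusions about another. Examples include estimating the risk of a predictor under covariate shift, evaluating a policy from logged data, and estimating a treatment effect from an observational study. Each asks for the mean of an outcome in a target population where only covariates are observed.

If the density ratio between the two populations is known, importance weighting solves the problem (Horvitz and Thompson, 1952). By Kolmogorov's strong law, it converges whenever the target mean exists. In practice the ratio is unknown. A standard alternative is nearest neighbor matching, which imputes each missing outcome from the closest labeled units.

Most of the theory of matching relies on regularity of the design or of the regression function. Abadie and Imbens (2006) developed it under strict overlap and compact support. Loog (2012) and Lin, Ding and Han (2023) interpreted match counts as estimates of the density ratio. Portier, Truquet and Yamane (2024) and Viel, Truquet and Yamane (2025) obtained convergence rates, and Viel (2026) considered unbounded supports. The closest work to ours is Sharpnack (2019), who assumed neither smoothness nor strict overlap. He proved mean square consistency when the covariates have densities, the conditional variance is bounded, the density ratio is in $L^q$, and the regression function is in $L^{2p}$, where $1/p+1/q=1$. This is considerably more than importance weighting needs. It leaves open when matching obeys a law of large numbers, and whether another estimator could close the gap to known weights.

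In this article, we answer both questions for assumptions on the tails of the density ratio and the outcome. Firstly, a single integral condition implies that matching converges in mean and almost surely, uniformly over the number of matches. Secondly, when the condition fails, every estimator fails on some problem with the given tails, even if it knows the target covariate distribution. This is inconsistency at a fixed distribution. It differs from the lack of uniform consistency found by Robins and Ritov (1997) and from the slow rates found by Khan and Tamer (2010). Thirdly, we characterize mean square consistency. When the target sample is at least proportional to the labeled sample, the exponent $2p$ above falls to $\max(2,p)$.

Our proof of the strong law uses the cone covering of Stone (1977), and passes from bounded to unbounded outcomes through an almost sure bound on the weights. This scheme is due to Györfi (1991) and Devroye et al. (1994), and Zhou and Kosorok (2017) applied it to treatment data under strict overlap. The nearest neighbor arguments there control the largest weight, which requires the number of neighbors to grow faster than $\log n$. Matching typically uses a fixed number. We instead bound the variance of the total contribution of underpopulated neighborhoods.

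## 2 Methods

### 2.1 Nearest neighbor matching

Let $(X_i,Y_i)$, $i\ge1$, be independent copies of $(X,Y)\in\mathbb R^d\times\mathbb R$, where $X$ has the source distribution $P$. Let $X'_j$, $j\ge1$, be an independent sample from the target distribution $Q$. We call the law of $(X,Y)$ together with $Q$ a *problem*. When $Q$ has a density $r$ with respect to $P$, and the conditional law of the outcome is the same in both populations, the target mean is
$$\theta=\mathbb E\{r(X)Y\}.$$

Fix any norm on $\mathbb R^d$. We break distance ties at random, following Devroye et al. (1994). Each source and target point receives an independent uniform mark in $[0,1]$, and $Z_i$ denotes $X_i$ with its mark. For marked points $x,w,z$, write $w\prec_xz$ if $w$ is closer to $x$ than $z$ is, or if the distances agree and the mark of $w$ is closer to the mark of $x$. We keep the letters $P$ and $Q$ for the laws of marked points. For each $x$, the relation $\prec_x$ almost surely orders the source sample without ties.

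With $n$ source units and $k$ matches, the set of points matched to unit $i$ is
$$D_i=D_{i,n,k}=\big\{x:\#\{l\le n:Z_l\prec_xZ_i\}<k\big\}.$$
Let $Q_N$ be the empirical measure of the first $N$ marked target points, and put $Q_\infty=Q$. The matching estimator is
$$\hat\theta_{n,N,k}=\sum_{i=1}^nw_iY_i,\qquad w_i=Q_N(D_i)/k. \tag{1}$$
The weights are nonnegative and sum to one almost surely.

### 2.2 Theoretical properties

**Definition 2.1.** A sequence of estimators is weakly consistent on a class of problems if it converges to $\theta$ in probability for each problem in the class. It is strongly consistent on the class if the convergence is almost sure.

For a random variable $V$, let
$$V^*(t)=\inf\{v\ge0:\mathrm{pr}(|V|>v)\le t\},\qquad 0<t<1.$$
We write $r^*$ for $r(X)^*$. Both $r^*$ and $Y^*$ refer to the source population. Consider the following assumptions.

- (A1) $Q$ is absolutely continuous with respect to $P$.
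- (A2) $\mathbb E\{r(X)|Y|\}<\infty$.
- (A3) $\int_0^1r^*(t)Y^*(t)\,dt<\infty$.

Assumptions (A1) and (A2) say that $\theta$ is defined. Assumption (A3) says that (A2) would still hold if the largest outcomes were paired with the largest density ratios. It implies (A2) by the Hardy–Littlewood inequality. For bounded outcomes it holds automatically, and for $Q=P$ it reduces to $\mathbb E|Y|<\infty$.

Our first result is the law of large numbers, proved in Appendix A. Throughout, $\kappa_n$ is a sequence of positive integers with $\kappa_n/n\to0$.

**Theorem 2.2.** *For any problem satisfying (A1) and (A3), the following hold as $n\to\infty$.*

*(i) If $k=k_n\le\kappa_n$ and $N=N_n\to\infty$, then $\mathbb E|\hat\theta_{n,N,k}-\theta|\to0$.*

*(ii) For every $c>0$,*
$$\max_{k\le\kappa_n}\ \sup_{cn\le N\le\infty}|\hat\theta_{n,N,k}-\theta|\to0\quad\text{almost surely.}$$

Part (ii) covers a single match, and also any data-dependent choice of $k\le\kappa_n$. The distribution $P$ may have atoms, singular components or unbounded support.

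We next show that no other estimator can weaken (A3). A *profile* is a pair of nonincreasing functions $\rho,y:(0,1)\to[1,\infty)$ with $\int\rho<\infty$. Let $\mathcal P(\rho,y)$ consist of the problems that satisfy (A1) and (A2) and for which $r^*/\rho$ and $Y^*/y$ are bounded. A *tail class* is any union of such classes. For example, moment conditions on $r(X)$ and $Y$ define tail classes.

**Theorem 2.3.** *Let $(\rho,y)$ be a profile with $\int_0^1\rho y=\infty$, and let $Q$ be uniform on $[0,1]$. Let $\tilde\theta_n$ be any estimator, possibly randomized, that is weakly consistent for all problems with this $Q$ in which $r$ and $Y$ are bounded. Then there is a problem with this $Q$ satisfying (A1), (A2),*
$$r^*\le2\rho,\qquad Y^*\le y,\qquad 0\le\theta\le1,$$
*for which $\tilde\theta_{n_j}\to\infty$ almost surely along a deterministic subsequence.*

The proof is in Appendix B. Since $Q$ is fixed, the estimator may use $Q$ itself or a target sample of any size. The interval embeds in $\mathbb R^d$, and every $\mathcal P(\rho,y)$ contains all problems with bounded $r$ and $Y$. The two theorems therefore give a characterization.

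**Corollary 2.4.** *For a tail class $\mathcal P=\bigcup_\alpha\mathcal P(\rho_\alpha,y_\alpha)$, the following are equivalent:*

*(a) some estimator is weakly consistent on $\mathcal P$;*

*(b) $\int_0^1\rho_\alpha y_\alpha<\infty$ for every $\alpha$;*

*(c) the single-match estimator $\hat\theta_{n,n,1}$ is strongly consistent on $\mathcal P$.*

Convergence in mean square needs one more assumption.

- (A4) $\displaystyle\Lambda(s)=\Big(\int_0^sr^*\Big)^2\,\frac1s\int_0^s(Y^*)^2\to0$ as $s\downarrow0$.

**Theorem 2.5.** *(i) Under (A1), (A3) and (A4), $\mathbb E(\hat\theta_{n,N,k}-\theta)^2\to0$ whenever $k=k_n\le\kappa_n$ and $cn\le N=N_n\le\infty$ for some $c>0$.*

*(ii) If a pair $(r^*,Y^*)$ satisfies (A3) but not (A4), there is a problem with exactly these quantile functions for which mean square convergence fails for every fixed $k$ and every sequence $N_n$.*

This theorem is proved in Appendix C.

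REMARK: Suppose that $Y=\mu(X)+\varepsilon$, with $\mathbb E(\varepsilon\mid X)=0$ and $\mathbb E(\varepsilon^2\mid X)\le\sigma^2$. The noise contributes to (1) a term with second moment at most $\sigma^2\mathbb E\sum_iw_i^2$. This tends to zero, by Theorem 2.2(i) applied to outcomes that are independent random signs. Hence Theorems 2.2(i) and 2.5(i) remain valid when (A3) and (A4) are imposed on $\mu(X)$ instead of $Y$.

### 2.3 Average treatment effects

Consider $n$ independent copies of $(X,A,Y)$, where $A\in\{0,1\}$ is a treatment and $Y=Y(A)$ is one of two potential outcomes. Assume that $\{Y(0),Y(1)\}$ is independent of $A$ given $X$. Assume also positivity, meaning that $\pi_a(X)=\mathrm{pr}(A=a\mid X)>0$ almost surely for $a=0,1$. Strict overlap is the stronger requirement that both $\pi_a$ be bounded away from zero.

The estimand is $\tau=\mathbb E\{Y(1)-Y(0)\}$. Put $\hat Y_i(a)=Y_i$ if $A_i=a$. Otherwise let $\hat Y_i(a)$ be the average outcome of the $k$ nearest units in arm $a$. The matching estimator is $\hat\tau_{n,k}=n^{-1}\sum_i\{\hat Y_i(1)-\hat Y_i(0)\}$. Let $W_a^*$ and $Y_a^*$ be the decreasing quantile functions of $1/\pi_a(X)$ and $|Y|$, conditional on $A=a$.

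**Theorem 2.6.** *(i) If $\int_0^1W_a^*Y_a^*<\infty$ for $a=0,1$, then $\max_{k\le\kappa_n}|\hat\tau_{n,k}-\tau|\to0$ almost surely.*

*(ii) Let $(\rho,y)$ be a profile with $\int y<\infty$ and $\int\rho y=\infty$, and let $X$ be uniform on $[0,1]$. Suppose that $\tilde\tau_n$ is weakly consistent whenever strict overlap holds and the outcomes are bounded. Then there is a distribution with*
$$0<\pi_1\le1/2,\qquad W_1^*\le8\rho,\qquad Y_1^*\le y,\qquad Y(1)^*\le y,\qquad Y(0)=0,$$
*for which $\tau$ is finite and $\tilde\tau_{n_j}\to\infty$ almost surely along a deterministic subsequence.*

The proof is in Appendix D. Part (ii) applies to every unbounded integrable $y$, however slowly it grows. Indeed, choose $t_j$ with $y(t_j)\ge2^j$ and take $\rho(t)=1+\sum_{j\ge1}2^{-j}t_j^{-1}\mathbb I(t<t_j)$. Under positivity alone, matching is therefore strongly consistent for all bounded outcomes, while no estimator is weakly consistent for all sub-Gaussian outcomes.

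## 3 Examples

We evaluate the conditions in three scenarios.

(1) *Polynomial tails.* Consider the problems satisfying (A1) and (A2) with $r(X)\in L^q$ and $Y\in L^p$, where $1\le p,q\le\infty$. If $1/p+1/q\le1$, Hölder's inequality gives (A3). Otherwise there are $0<a<1/q$ and $0<b<1/p$ with $a+b\ge1$, and the profile $(t^{-a},t^{-b})$ has a divergent integral. Consistent estimation is thus possible exactly when $1/p+1/q\le1$. If in addition $p\ge2$, then
$$\Lambda(s)\le s^{2(1-1/p-1/q)}\,\|r^*\|_{L^q(0,s)}^2\,\|Y^*\|_{L^p(0,s)}^2\to0.$$
Together with the remark after Theorem 2.5, this gives the improved exponent stated in the introduction.

(2) *Exponential tails.* Let $y(t)=1+\{\log(1/t)\}^\alpha$ with $\alpha>0$. Then $\int r^*y<\infty$ if and only if $\mathbb E[r(X)\{\log^+r(X)\}^\alpha]<\infty$. One direction uses $r^*(t)\le1/t$. For the other, split the integral according to whether $r^*(t)\le t^{-1/2}$. For sub-exponential outcomes, $\alpha=1$, so the exact overlap requirement is finiteness of the Kullback–Leibler divergence $\mathrm{KL}(Q\,\|\,P)$.

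(3) *Gaussian scale shift.* Let $P=N(0,1)$ and $Q=N(0,\sigma^2)$ with $\sigma>1$. Then $r(X)\in L^q$ for $q<\sigma^2/(\sigma^2-1)$. Matching is strongly consistent as soon as $\mathbb E|Y|^p<\infty$ for some $p>\sigma^2$, whatever the regression function.

## 4 Discussion

We have identified the tail conditions under which a target mean can be learned without knowing the importance weights. Known weights require integrability of the actual product $r(X)Y$. Unknown weights require integrability under the least favorable pairing of the two factors. The reason is that a finite sample cannot reveal how they are paired within small regions of the covariate space. A single nearest neighbor attains this limit without tuning or knowledge of the tails.

The necessity results concern classes defined by marginal tails. Further structure, such as a bounded regression function with bounded noise variance, can give consistency when (A3) fails. We have not determined the smallest target sample size that permits almost sure convergence.

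# APPENDIX

Appendices A to D contain the proofs of the four theorems. The standard inequalities that they use are stated in Appendix E. We write $Qf=\int f\,dQ$. The letter $C$ denotes a constant that depends only on the normed space and may change between occurrences. "Unit $i$" means $Z_i$ together with all variables attached to it. Units are always independent and identically distributed, and independent of the target sample.

## APPENDIX A. Proof of Theorem 2.2

Define
$$\beta(x,z)=P\{w:w\prec_xz\}.$$
For fixed $x$, the variable $\beta(x,Z_1)$ is uniform on $[0,1]$, since it is the randomized probability integral transform of the distance to $x$. The first lemma controls $\beta$ in its other argument. It is a version of Lemma 11.1 of Devroye, Györfi and Lugosi (1996) that allows ties.

**Lemma A.1.** *There is a constant $\gamma$, depending only on the normed space, such that for every $z$ and every nonincreasing $\phi\ge0$,*
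$$P\{x:\beta(x,z)\le u\}\le\gamma u\quad(u\ge0),\qquad \int\phi(\beta(x,z))\,P(dx)\le\gamma\int_0^1\phi(u)\,du.$$

*Proof.* Cover the unit sphere by $\gamma-2$ Borel sets of diameter less than one. If $0<\|b\|\le\|a\|$ and the directions of $a$ and $b$ lie in the same set, then
$$\|a-b\|\le\|a\|-\|b\|+\|b\|\,\Big\|\frac a{\|a\|}-\frac b{\|b\|}\Big\|<\|a\|.$$
These sets generate cones around the location of $z$, with the apex removed. On each cone let $\delta(x)$ be the distance from $x$ to $z$. Add two more sets, consisting of the points at the location of $z$ with a larger and a smaller mark, respectively. On these let $\delta(x)$ be the distance between the marks. The $\gamma$ sets cover everything except the $P$-null marked point $z$.

If $w$ and $x$ lie in the same set $S$ and $\delta(w)\le\delta(x)$, then $w\prec_xz$. Hence $\beta(x,z)\ge F_S(\delta(x))$ on $S$, where $F_S(t)=P\{w\in S:\delta(w)\le t\}$. Since $P\{x\in S:F_S(\delta(x))\le u\}\le u$, the first bound follows. Integrating it over the level sets of $\phi$ gives the second. ∎

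**Lemma A.2.** *For $n\ge2$, $k\le n$ and $s\ge1$,*
$$\big[\mathbb E\{P(D_i)^s\mid\text{unit }i\}\big]^{1/s}\le20\gamma sk/n.$$
*In particular, for nonnegative variables $\xi_i$ attached to the units,*
$$\mathbb E\Big\{\frac1k\sum_{i=1}^n\xi_iP(D_i)\Big\}\le C\,\mathbb E\xi_1. \tag{2}$$

*Proof.* Given unit $i$, the number of units preceding it for $x$ is binomial with parameters $n-1$ and $\beta(x,Z_i)$. By Minkowski's integral inequality, Lemma A.1 and Chernoff's bound, the conditional norm is at most
$$\gamma\int_0^1\mathrm{pr}\{\mathrm{Bin}(n-1,u)<k\}^{1/s}du\le\gamma\Big\{\frac{2k}{n-1}+\int_0^\infty e^{-(n-1)u/(8s)}du\Big\}=\frac{\gamma(2k+8s)}{n-1}.$$
This gives the first claim, and the case $s=1$ gives (2). ∎

We can now treat bounded outcomes.

**Lemma A.3.** *Theorem 2.2 holds if $|Y|\le L$ for a constant $L$.*

*Proof.* Put $\hat\mu(x)=k^{-1}\sum_iY_i\mathbb I(x\in D_i)$ and $\mu(x)=\mathbb E(Y\mid X=x)$. Fix $b>0$ and let $G_{n,k}=\int\hat\mu\min(r,b)\,dP$.

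Replacing unit $i$ by an independent copy changes $\hat\mu$ by at most $2L/k$, and only on the union of the old and new sets $D_i$. By Lemma A.2, the change in $G_{n,k}$ has $L^6$ norm at most $CLb/n$. Lemma E.2(ii) then gives
$$\mathbb E|G_{n,k}-\mathbb EG_{n,k}|^6\le C(Lb)^6n^{-3}.$$
This is summable over all pairs $k\le n$. Hence $\max_{k\le n}|G_{n,k}-\mathbb EG_{n,k}|\to0$ almost surely.

Let $f$ be bounded and uniformly continuous on $\mathbb R^d$, with modulus of continuity $\omega$. Let $\delta_n(x)$ be the distance from $x$ to its $\kappa_n$th nearest source point. By (2), for all $k\le\kappa_n$,
$$\Big|\mathbb EG_{n,k}-\int\mu\min(r,b)\,dP\Big|\le Cb\int|\mu-f|\,dP+b\,\mathbb E\int\omega(\delta_n)\,dP.$$
For $x$ in the support of $P$, every ball around $x$ eventually contains more than $\kappa_n$ source points. The last term therefore tends to zero. The first is arbitrarily small for a suitable $f$.

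Replacing $\min(r,b)$ by $r$ changes $G_{n,k}$ and its limit by at most $L\int(r-b)_+dP$ each. Letting $b\to\infty$ yields $\max_{k\le\kappa_n}|\hat\theta_{n,\infty,k}-\theta|\to0$ almost surely.

Finally, Hoeffding's inequality conditional on the source sample gives
$$\mathrm{pr}(|\hat\theta_{n,N,k}-\hat\theta_{n,\infty,k}|>\epsilon)\le2e^{-N\epsilon^2/(2L^2)}.$$
This is summable over $n$, $k\le n$ and $N\ge cn$, which proves (ii). It also proves (i), because the estimator is bounded. ∎

The next lemma is the main estimate for unbounded outcomes. For $m\ge6$ and $i\le2m$, let
$$M_i(x)=\#\{l\le m:Z_l\prec_xZ_i\},\qquad b_i(x)=\mathbb I\{M_i(x)\le m\beta(x,Z_i)/4\}.$$
Thus $b_i(x)$ indicates that the neighborhood of $x$ reaching out to $Z_i$ is underpopulated. It does not involve $k$.

**Lemma A.4.** *Let $\xi_i\ge0$ be square integrable variables attached to the units, and let $B_m=\sum_{i\le2m}\xi_i\int b_i\,dP$. For every $k\ge1$,*
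$$\frac1k\sum_{i\le2m}\xi_iP\{x:M_i(x)<k\}\le\frac{4\gamma}m\sum_{i\le2m}\xi_i+B_m. \tag{3}$$
*Moreover, $\mathbb EB_m\le C\,\mathbb E\xi_1$ and $\mathrm{var}(B_m)\le C\,\mathbb E\xi_1^2/m$.*

*Proof.* If $M_i(x)<k$, then $\beta(x,Z_i)\le4k/m$ or $b_i(x)=1$. So (3) follows from Lemma A.1.

Put $\varphi(x,z)=e^{-m\beta(x,z)/32}$. Lemma A.1 gives $\int\varphi(x,z)P(dx)\le C/m$. For $l\ne i$, let $b_i^{(l)}$ be defined as $b_i$, with unit $l$ omitted from the count $M_i$ and the threshold unchanged.

Condition on at most three units, including $i$ and $l$. The count is then stochastically at least a binomial variable with parameters $m-3$ and $\beta(x,Z_i)$, whose mean is at least $m\beta(x,Z_i)/2$. By Chernoff's bound,
$$\mathbb E\{b_i^{(l)}(x)\mid\text{these units}\}\le\varphi(x,Z_i)^2. \tag{4}$$
Since $b_i\le b_i^{(l)}$, Minkowski's inequality gives
$$\mathbb E\Big\{\Big(\int b_i\,dP\Big)^2\,\Big|\,\text{unit }i\Big\}\le C/m^2. \tag{5}$$
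This proves the bound on $\mathbb EB_m$.

For the variance, let $B_m^{(l)}=\sum_{i\ne l}\xi_i\int b_i^{(l)}dP$, which does not depend on unit $l$. The indicators $b_i(x)$ and $b_i^{(l)}(x)$ agree unless $Z_l\prec_xZ_i$. Therefore
$$|B_m-B_m^{(l)}|\le\xi_l\int b_l\,dP+S_l,\qquad S_l=\sum_{i\ne l}\xi_i\int\mathbb I(Z_l\prec_xZ_i)\,b_i^{(l)}(x)\,P(dx).$$
By (5), the first term has second moment at most $C\,\mathbb E\xi_1^2/m^2$.

Expand $S_l^2$ as a sum over pairs $(i,i')$, and in each term condition on units $i,i',l$. By (4) and the Cauchy–Schwarz inequality, the conditional mean of $b_i^{(l)}(x)b_{i'}^{(l)}(x')$ is at most $\varphi(x,Z_i)\varphi(x',Z_{i'})$. Hence
$$\mathbb ES_l^2\le\mathbb E\Big\{\sum_{i\ne l}\xi_iK(Z_l,Z_i)\Big\}^2,\qquad K(w,z)=\int\mathbb I(w\prec_xz)\,\varphi(x,z)\,P(dx).$$

We have $K\le C/m$. Both marginal integrals of $K$ are smaller by another factor of $m$. First, by Lemma A.1,
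$$\int K(w,z)P(dw)=\int\beta(x,z)\varphi(x,z)P(dx)\le\frac Cm\int e^{-m\beta(x,z)/64}P(dx)\le\frac C{m^2}. \tag{6}$$
Second, $w\prec_xz$ implies $\beta(x,w)\le\beta(x,z)$, and $\beta(x,Z_1)$ is uniform. Thus
$$\int K(w,z)P(dz)\le\int\!\!\int_{\beta(x,w)}^1e^{-mu/32}\,du\,P(dx)\le\frac{32}m\int\varphi(x,w)P(dx)\le\frac C{m^2}. \tag{7}$$

Write $K_i=K(Z_l,Z_i)$. By (7) and the bound $K\le C/m$, the conditional mean of $\sum_{i'\ne l}K_{i'}$ given units $i$ and $l$ is at most $C/m$. The Cauchy–Schwarz inequality and (6) now give
$$\mathbb ES_l^2\le\sum_{i\ne l}\mathbb E\Big(\xi_i^2K_i\sum_{i'\ne l}K_{i'}\Big)\le\frac Cm\sum_{i\ne l}\mathbb E(\xi_i^2K_i)\le\frac{C\,\mathbb E\xi_1^2}{m^2}.$$
Summing over $l\le2m$ in the Efron–Stein inequality completes the proof. ∎

We turn this into an almost sure bound that includes the sampling of target points.

**Lemma A.5.** *Let $V_i\ge0$ and $R_i\ge1$ be attached to the units, with $\xi_i=R_iV_i$ integrable. Define*
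$$H_{n,k}(x)=\frac1k\sum_{i=1}^nV_i\,\mathbb I\{r(x)\le R_i\}\,\mathbb I(x\in D_{i,n,k}).$$
*Then $\mathbb E(Q_NH_{n,k})\le C\,\mathbb E\xi_1$, and for every $c>0$,*
$$\limsup_{n\to\infty}\ \max_{k\le n/4}\ \sup_{cn\le N\le\infty}Q_NH_{n,k}\le C\,\mathbb E\xi_1\quad\text{almost surely.}$$

*Proof.* The restriction of $Q$ to $\{r\le R_i\}$ is at most $R_iP$. The bound in expectation therefore follows from (2).

For the rest of the proof, $m\ge8$ and $k\le m$ range over powers of two. Put $V_{i,m}=V_i\mathbb I(\xi_i\le m)$ and $\xi_{i,m}=R_iV_{i,m}$. Summing geometric series inside the expectation gives
$$\sum_mm\,\mathrm{pr}(\xi_1>m)<\infty,\qquad\sum_mm^{1-s}\,\mathbb E\xi_{1,m}^s<\infty\quad(s>1). \tag{8}$$
By the first bound, almost surely $V_{i,m}=V_i$ for all $i\le2m$ once $m$ is large. Define
$$g_{m,k}(x)=\frac1k\sum_{i\le2m}V_{i,m}\,\mathbb I\{r(x)\le R_i\}\,\mathbb I\{M_i(x)<k\}.$$
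Suppose that $m\le n<2m$ and $k'\le n/4$, and choose $k$ with $k'\le k<2k'$. Then $k\le m$, and $x\in D_{i,n,k'}$ implies $M_i(x)<k$. Thus $H_{n,k'}\le2g_{m,k}$ for all large $m$, and it suffices to bound $Q_Ng_{m,k}$.

*Step 1: the population integral.* Apply Lemma A.4 to the variables $\xi_{i,m}$. It gives
$$\max_kQg_{m,k}\le\frac{4\gamma}m\sum_{i\le2m}\xi_i+B_m.$$
By (8) with $s=2$, the variances of $B_m$ are summable, so $B_m-\mathbb EB_m\to0$ almost surely. Together with the strong law of large numbers, this gives
$$\limsup_m\max_kQg_{m,k}\le C\,\mathbb E\xi_1\quad\text{almost surely.} \tag{9}$$

*Step 2: a moment bound.* Fix $x$ and sort the $2m$ units by $\prec_x$. Those with $M_i(x)<k$ occupy the first $\nu$ positions, where $\nu$ is the position of the $k$th unit whose index is at most $m$.

The sorting permutation is uniform and independent of the sorted values. So $\nu$ is independent of those values, and is distributed as the $k$th smallest element of a uniform $m$-subset of $\{1,\ldots,2m\}$. This law does not depend on $x$, and
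$$\mathbb E\{\nu(\nu+1)\}=k(k+1)\frac{(2m+1)(2m+2)}{(m+1)(m+2)}\le8k^2.$$
On the event $\nu=a$, Jensen's inequality gives
$$r(x)\,g_{m,k}(x)^{3/2}\le\Big(\frac ak\Big)^{3/2}\frac1a\sum_{i\le2m}R_iV_{i,m}^{3/2}\,\mathbb I(x\in D_{i,2m,a}).$$
The right side depends only on the sorted values, and $R_iV_{i,m}^{3/2}\le\xi_{i,m}^{3/2}$. Take expectations, integrate with respect to $P$, and apply (2). We obtain
$$\mathbb E\,Q(g_{m,k}^{3/2})\le C\,\mathbb E\{(\nu/k)^{3/2}\}\,\mathbb E\xi_{1,m}^{3/2}\le C\,\mathbb E\xi_{1,m}^{3/2}. \tag{10}$$

*Step 3: the target sample.* Put $\lambda=2\mathbb E\xi_1+1$. Almost surely, the event $E_m=\{\sum_{i\le2m}\xi_i\le\lambda m\}$ holds for all large $m$. On this event $g_{m,k}\le\lambda m/k$, so $g_{m,k}^2\le(\lambda m/k)^{1/2}g_{m,k}^{3/2}$. Lemma E.3, applied conditionally on the source sample, and (10) give
$$\mathrm{pr}\Big(E_m,\ \max_k\sup_{N\ge cm}|Q_Ng_{m,k}-Qg_{m,k}|>\epsilon\Big)\le\frac{C\lambda^{1/2}}{c\,\epsilon^2}\,m^{-1/2}\,\mathbb E\xi_{1,m}^{3/2}\sum_kk^{-1/2}.$$
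The sum over powers of two is bounded. By (8) with $s=3/2$, the right side is summable in $m$. The Borel–Cantelli lemma and (9) finish the proof. ∎

*Proof of Theorem 2.2.* Put $\rho=\max(1,r^*)$ and $y=Y^*$. Since $r^*$ is nonincreasing with integral one, it is bounded away from zero near the origin. Hence (A3) implies $\int y<\infty$ and $\int\rho y<\infty$.

By Lemma E.4(ii), we may attach to each unit a uniform variable $T_i$ with $|Y_i|=y(T_i)$. Let $R_i=\rho(T_i)$, so that $\mathbb E(R_1|Y_1|)=\int\rho y$. Define
$$\Psi(v)=\sup\{y(t):\rho(t)<v\},\qquad\psi(x)=\Psi(r(x)),$$
where the supremum of the empty set is zero. The function $\Psi$ is nondecreasing. Also $\Psi(\rho(s))\le y(s)$, because $\rho(t)<\rho(s)$ forces $t>s$. Consequently,
$$Q\psi=\int_0^1r^*\,\Psi(r^*)\le\int_0^1\rho\,\Psi(\rho)\le\int_0^1\rho y<\infty.$$

Fix $L$, and put $V_i=|Y_i|\mathbb I(|Y_i|>L)$ and $\psi_L=\psi\,\mathbb I(\psi>L)$. If $r(x)>R_i$, then $|Y_i|\le\psi(x)$. Hence, for every $x$,
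$$V_i\le\psi_L(x)+V_i\,\mathbb I\{r(x)\le R_i\}. \tag{11}$$
Let $\hat\theta^L$ and $\theta^L$ denote the estimator and the estimand for the outcome $Y\mathbb I(|Y|\le L)$. Averaging (11) over all matches gives
$$|\hat\theta_{n,N,k}-\theta|\le|\hat\theta^L_{n,N,k}-\theta^L|+|\theta^L-\theta|+Q_N\psi_L+Q_NH_{n,k}.$$
Apply Lemma A.3, Lemma A.5 and the strong law for $Q_N\psi_L$. In both (i) and (ii), the upper limit of the error is at most
$$|\theta^L-\theta|+Q\psi_L+C\,\mathbb E\{R_1|Y_1|\mathbb I(|Y_1|>L)\}.$$
Each term tends to zero as $L\to\infty$ through the integers. ∎

## APPENDIX B. Proof of Theorem 2.3

We hide the dependence between $r$ and $Y$ inside cells that are too small to be sampled twice. Devices of this kind underlie the lower bounds of Robins and Ritov (1997) and Ben-David and Urner (2012). We repeat the device on disjoint regions to obtain a single distribution, as in the slow convergence constructions of Devroye (1982).

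*Step 1: a family of problems.* For $\ell\ge1$, put
$$\rho_\ell=\rho(2^{-\ell}),\qquad y_\ell=y(2^{-\ell}),\qquad p_\ell=2^{-\ell-1},\qquad q_\ell=p_\ell\rho_\ell,\qquad a_\ell=\frac1{2\rho_\ell y_\ell}.$$
By monotonicity, $\sum q_\ell<\infty$ and $\sum q_\ell y_\ell=\infty$. Choose $\ell_0$ with $\sum_{\ell\ge\ell_0}q_\ell\le1/2$. Partition $[0,1]$, up to a null set, into intervals $J_\ell$ of length $q_\ell$ for $\ell\ge\ell_0$, and one remaining interval $J$. Each level $\ell$ is put in one of three states.

- *Idle.* On $J_\ell$, we have $P=Q$ and $Y=0$.
- *Mixed.* The measure $P$ spreads mass $p_\ell$ uniformly on $J_\ell$. There $Y$ equals $0$ or $y_\ell$ according to an independent fair coin. Then $r=\rho_\ell$, and the level contributes $q_\ell y_\ell/2$ to $\theta$.
- *Separated.* Divide $J_\ell$ into $h$ equal cells. Regard each cell as a circle, and choose in it an arc of relative length $a_\ell$. The measure $P$ spreads mass $p_\ell/2$ uniformly on the arcs, where $Y=y_\ell$. It spreads mass $p_\ell/2$ uniformly on the rest of $J_\ell$, where $Y=0$. Then $r=2a_\ell\rho_\ell$ on the arcs and $r=2(1-a_\ell)\rho_\ell$ off them. The level contributes $a_\ell q_\ell y_\ell=p_\ell/2$ to $\theta$.

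The remaining mass of $P$ is uniform on $J$, where $Y=0$. Since $p_\ell\le q_\ell$ and $Q(J)\ge1/2$, we have $1/2\le r\le1$ on $J$.

For any choice of states, the events $\{r(X)>2\rho_\ell\}$ and $\{Y>y_\ell\}$ have probability at most $\sum_{\ell'>\ell}p_{\ell'}=2^{-\ell-1}$. So for $\ell\ge\ell_0$ and $2^{-\ell-1}\le t<2^{-\ell}$,
$$r^*(t)\le2\rho_\ell\le2\rho(t),\qquad Y^*(t)\le y_\ell\le y(t).$$
For $t\ge2^{-\ell_0}$, we have $r^*(t)\le1$ and $Y^*(t)=0$. Every problem in the family thus has the required tails. If no level is mixed, it also satisfies (A2), with $0\le\theta\le1$.

*Step 2: mixed and separated levels are hard to distinguish.* Take a problem with finitely many mixed levels. Separate those levels, using $h$ cells in each and rotating the arcs independently and uniformly.

Each cell has the same probability as before, whatever the rotations. Given that an observation falls in a particular cell, its law averaged over the rotation is exactly its law in the mixed state. Rotations in different cells are independent. Hence, given the cell memberships of $n$ observations, the two joint laws agree unless two observations share one of the new cells.

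That event has probability at most $n^2/h$. The original sample law is therefore within $n^2/h$, in total variation, of the average of the separated sample laws.

*Step 3: the recursion.* Set $L_1=\ell_0$ and $n_0=0$. At the start of stage $j$, the levels below $L_j$ have been permanently fixed as idle or separated. Choose $L'>L_j$ such that
$$\sum_{L_j\le\ell<L'}q_\ell y_\ell/2\ge j+1.$$
Make the levels in this sum mixed, and all later levels idle. The resulting problem has bounded $r$, bounded $Y$ and $\theta\ge j+1$. By consistency, there is $n_j>n_{j-1}$ for which
$$\mathrm{pr}(\tilde\theta_{n_j}>j)\ge1-2^{-j}.$$

Apply Step 2 with $h\ge2^jn_j^2$. For some deterministic choice of rotations, the resulting problem $\Pi_j$ satisfies $\mathrm{pr}(\tilde\theta_{n_j}>j)\ge1-2\cdot2^{-j}$. Fix these separated levels permanently. Then choose $L_{j+1}\ge L'$ such that
$$n_j\sum_{\ell\ge L_{j+1}}q_\ell\le2^{-j},$$
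and leave the levels $L'\le\ell<L_{j+1}$ permanently idle.

*Step 4: the limit.* The recursion defines a problem $\Pi$ without mixed levels. Outside the intervals $J_\ell$ with $\ell\ge L_{j+1}$, its source law agrees with that of $\Pi_j$, except that $J$ may have gained mass. The two laws of one observation therefore differ by at most $\sum_{\ell\ge L_{j+1}}q_\ell$ in total variation. It follows that under $\Pi$,
$$\mathrm{pr}(\tilde\theta_{n_j}>j)\ge1-3\cdot2^{-j}.$$
By the Borel–Cantelli lemma, $\tilde\theta_{n_j}\to\infty$ almost surely. ∎

## APPENDIX C. Proof of Theorem 2.5

(i) Assumption (A4) implies $\mathbb EY^2<\infty$, and hence $\mathbb E\max_{i\le n}Y_i^2=o(n)$. Conditioning on the source sample gives
$$\mathbb E(\hat\theta_{n,N,k}-\hat\theta_{n,\infty,k})^2\le N^{-1}\,\mathbb E\max_{i\le n}Y_i^2\to0.$$
We may therefore take $N=\infty$.

Use the notation from the proof of Theorem 2.2. By Lemma A.3 and boundedness, $\hat\theta^L\to\theta^L$ in mean square. Moreover, $|\hat\theta-\hat\theta^L|\le I_1+I_2$, where
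$$I_1=\sum_iw_iV_i\,\mathbb I(T_i>1/n),\qquad I_2=\sum_iw_i|Y_i|\,\mathbb I(T_i\le1/n).$$

For $I_1$, put $\xi_i=R_iV_i\mathbb I(T_i>1/n)$ and $e_L=\mathbb E(R_1V_1)$. Since $\rho y$ is nonincreasing, $\xi_i\le n\int\rho y$. By (11),
$$I_1\le Q\psi_L+\frac1k\sum_i\xi_iP(D_i).$$
Lemma A.4 with $m=n$ bounds the second moment of the last term by $C\{(\mathbb E\xi_1)^2+\mathbb E\xi_1^2/n\}$. Hence
$$\mathbb EI_1^2\le C\Big\{(Q\psi_L)^2+e_L^2+e_L\int\rho y\Big\}.$$
This tends to zero as $L\to\infty$, uniformly in $n\ge6$.

For $I_2$, let $F(s)=\int_0^sr^*$. This function is concave, and $Q(D)\le F(P(D))$ for every measurable $D$ by Lemma E.4(i). Therefore
$$w_i\le F(1/n)\{1+nP(D_i)/k\}.$$
Deleting another unit can only enlarge $D_i$. Lemma A.2 and the Cauchy–Schwarz inequality thus give $\mathbb E(w_iw_j\mid\text{units }i,j)\le CF(1/n)^2$ for all $i,j$ and all large $n$. It follows that
$$\mathbb EI_2^2\le CF(1/n)^2\Big\{n\int_0^{1/n}y^2+n^2\Big(\int_0^{1/n}y\Big)^2\Big\}\le C\Lambda(1/n)\to0.$$
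Letting $n\to\infty$ and then $L\to\infty$ proves (i).

(ii) Let $P$ be uniform on $(0,1)$, let $r(x)=r^*(x)$, and let $Y$ be $Y^*(X)$ times an independent random sign. Then $\theta=0$. The signs are independent of the weights, so Jensen's inequality over the target sample gives
$$\mathbb E\hat\theta_{n,N,k}^2=\mathbb E\sum_iw_i^2Y_i^2\ge\frac n{k^2}\,\mathbb E\{Q(D_1)^2Y_1^2\}.$$
If $X_1\le1/n$ and all other source points exceed $2/n$, then every point of $(0,1/n)$ is matched to unit 1. Hence
$$\mathbb E\hat\theta_{n,N,k}^2\ge k^{-2}(1-2/n)^{n-1}\Lambda(1/n).$$
Finally, $\Lambda(s)\le2\Lambda(1/n)$ for $1/(n+1)\le s\le1/n$. So $\Lambda(1/n)$ does not tend to zero when (A4) fails. ∎

## APPENDIX D. Proof of Theorem 2.6

(i) Listed in order of arrival, the units in the two arms form two independent sequences, each independent and identically distributed. Take arm $a$ as the source and arm $1-a$ as the target. The density ratio is
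$$r(x)=\frac{\mathrm{pr}(A=a)}{\mathrm{pr}(A=1-a)}\cdot\frac{1-\pi_a(x)}{\pi_a(x)}.$$
It is at most a constant multiple of $1/\pi_a(x)$, so (A1) and (A3) hold. The target mean is $\mathbb E\{Y(a)\mid A=1-a\}$.

Let $n_a$ be the size of arm $a$ and $\bar Y_a$ its mean outcome. Then
$$\frac1n\sum_i\hat Y_i(a)=\frac{n_a}n\,\bar Y_a+\frac{n_{1-a}}n\,\hat\theta_{n_a,n_{1-a},k}.$$
There is a constant $b$ such that, almost surely, both arms contain at least $n/b$ units for all large $n$. Apply Theorem 2.2(ii) with $c=1/b$ and with the sequence $\kappa'_s=\max_{n\le bs}\kappa_n=o(s)$. Together with the strong law for $n_a/n$ and $\bar Y_a$, it shows that the display tends to $\mathbb EY(a)$ almost surely, uniformly in $k\le\kappa_n$.

(ii) Use the family of Appendix B with $a_\ell=1/(2\rho_\ell)$. Now $r=1$ on the arcs and $r\ge1/2$ everywhere. To each problem associate the study in which $X$ is uniform, $\pi_1=1/(4r)$ and $Y(0)=0$. Given $X$, let $Y(1)$ have the conditional law of the source outcome, independently of $A$. Then $\mathrm{pr}(A=1)=1/4$, the treated units follow the source law, and $\tau=\theta$. Problems with bounded $r$ give studies with strict overlap.

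The law of one observation equals one quarter of the source law on $\{A=1\}$. On $\{A=0\}$, it has $Y=0$ and covariate measure $Q-P/4$. It is thus an affine function of the source law, and the map does not increase total variation distances. Each cell has probability $q_\ell/h\le1/h$, whatever the rotations. These are the only properties of the observations used in Steps 2 to 4. Those steps therefore produce a study without mixed levels in which $\tilde\tau_{n_j}\to\infty$ almost surely.

Step 1 gives $W_1^*=4r^*\le8\rho$ and $Y_1^*\le y$. In the final study, $Y(1)$ is nonzero only on the arcs, where $P=Q$. Its law in the whole population thus equals its law among the treated. Hence $Y(1)^*\le y$ and $0\le\tau\le\int y<\infty$. ∎

## APPENDIX E. Background on probability inequalities

**Lemma E.1** (Chernoff and Hoeffding; see Boucheron, Lugosi and Massart, 2013). *If $B$ is binomial with mean $\lambda$, then $\mathrm{pr}(B\le\lambda/2)\le e^{-\lambda/8}$. An average of $N$ independent variables in $[-L,L]$ deviates from its mean by more than $\epsilon$ with probability at most $2e^{-N\epsilon^2/(2L^2)}$.*

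**Lemma E.2.** *Let $G$ be a square integrable function of finitely many independent variables.*

*(i) If $G_l$ does not depend on the $l$th variable, then $\mathrm{var}(G)\le\sum_l\mathbb E(G-G_l)^2$.*

*(ii) If $G'_l$ is obtained by replacing the $l$th variable with an independent copy, then $\|G-\mathbb EG\|_6\le C(\sum_l\|G-G'_l\|_6^2)^{1/2}$ for an absolute constant $C$.*

Part (i) is the Efron–Stein inequality (Boucheron, Lugosi and Massart, 2013, Theorem 3.1). Part (ii) follows from the square function inequality of Burkholder (1973) and Minkowski's inequality, since the $l$th difference of the Doob martingale is a conditional expectation of $G-G'_l$.

**Lemma E.3** (Doob's inequality for the reverse martingale of sample means). *If $Q(g^2)<\infty$ and $N_0>0$, then*
$$\mathrm{pr}\Big(\sup_{N\ge N_0}|Q_Ng-Qg|>\epsilon\Big)\le\frac{Q(g^2)}{\epsilon^2N_0}.$$

**Lemma E.4** (see Bennett and Sharpley, 1988, Chapter 2). *(i) Any random variables $V$ and $W$ satisfy the Hardy–Littlewood inequality $\mathbb E|VW|\le\int_0^1V^*W^*$. (ii) After an independent uniform variable is adjoined to the probability space, there is a uniform variable $T$ with $|V|=V^*(T)$ almost surely.*
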